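# Keeping every genome private in association studies that correct for population structure

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Genome-wide association studies (GWAS) correct for ancestry with a linear mixed model or with principal components, both computed from the genomes of all participants. To our knowledge, existing differentially private versions of these tests protect only the phenotypes.

**Results:** We give a polynomial-time algorithm that returns the $k$ highest scoring SNPs under either test, with their $z$-scores, and is differentially private for genotypes and phenotypes on every database. Suppose that $n$ participants are sampled independently from a population with sub-Gaussian genotypes and few strong axes of ancestry, and that the variance ratio of the mixed model is a public constant. Up to logarithmic factors, the error relative to the non-private mixed model analysis is $k/(\epsilon\sqrt n)$ under pure privacy and $\sqrt k/(\epsilon\sqrt n)$ under approximate privacy. Both rates are optimal up to such factors while they are below one. The number of SNPs enters only through logarithms. For $r$ principal components the upper bounds acquire a factor of $r$ times the ratio of the top eigenvalue to a public lower bound on the eigengap. The algorithm uses a relaxed neighbor distance. We show that the exact distance fails: with many more independent SNPs than participants, changing one genome can move any moderate mixed model score across the significance threshold.

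## 1 Introduction

Published GWAS results can reveal who took part in a study (Homer *et al.*, 2008), and differential privacy is a rigorous defense. Simmons and Berger (2016) made it practical for the allelic test. They rank SNPs by the *neighbor distance*, the number of records that must change for a SNP to cross a significance boundary. They choose the boundary adaptively, compute the distance through a relaxation, and protect the genotypes of both cases and controls.

The allelic test, however, is confounded by ancestry. Modern studies instead use principal components (Price *et al.*, 2006) or linear mixed models (Kang *et al.*, 2010). The score of one SNP then depends on every genotype of every participant, through a model that usually has more parameters than there are people. Simmons *et al.* (2016) extended the neighbor method to these tests by treating the genotypes as public, and left stronger protection for future work.

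Here we provide that protection. Under the conditions of Section 3.7, the mixed model correction raises the cost of privacy by at most logarithmic factors, even when the SNPs far outnumber the participants.

### 1.1 Previous work

Private release of high scoring SNPs was studied by Uhler *et al.* (2013), Johnson and Shmatikov (2013) and Yu *et al.* (2014). The neighbor method is due to Johnson and Shmatikov. Asi and Duchi (2020) analyze it in general as the inverse sensitivity mechanism, and Hopkins *et al.* (2023) use semidefinite relaxations of such distances for Gaussian estimation.

A second line of work calibrates noise to the effect of deleting records. Chen and Zhou (2013) use interleaved sequences of statistics and linear programming relaxations of them. Fang *et al.* (2022) apply the exponential mechanism to such sequences. Our chains (Section 3.3) are taken from these two papers. General black-box methods can need exponentially many evaluations in the number of deletions considered (Linder *et al.*, 2025), and for us this number grows polynomially with $k$. Brown *et al.* (2026) treat monotone statistics, with applications to a single regression coefficient, by trading sample size against running time.

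Other methods for regression need stability that is absent here. Brown *et al.* (2024) require leverages of order at most $\epsilon^2/\log^2(1/\delta)$, and hence many more samples than covariates. Asi *et al.* (2025) release a single parameter by privately certifying its local sensitivity. Theorem 5 shows that the local sensitivity of a mixed model score can be comparable to its whole range on typical data.

## 2 Our contributions

Our main result is Theorem 4. Under its sampling assumptions, it reproduces the top $k$ mixed model associations with vanishing error for $k$ nearly as large as $\epsilon\sqrt n$ under pure privacy, and nearly as large as $\epsilon^2n$ under approximate privacy. No model is assumed for the phenotype. The theorem also covers principal components, given an eigengap. Privacy requires no assumptions beyond the bounded range of a record.

The construction has three parts:

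1. We express each score through quantities that can only decrease when a participant is deleted. For principal components this is done by numerically differentiating a sum of eigenvalues.
2. We replace the search over deletions by convex programs whose values still interleave on neighboring databases (Theorems 2 and 3).
3. We combine these values into a relaxed neighbor distance and run the neighbor method with an adaptive boundary (Theorem 1).

We also prove that the exact neighbor distance is uninformative for mixed models with many independent SNPs (Theorem 5). Finally, our mixed model rates are optimal up to logarithmic factors while they are below one (Theorem 6).

## 3 Methods

We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the positive semidefinite order, $\langle M,N\rangle$ for $\operatorname{tr}(MN)$, and $a\vee b$ for $\max(a,b)$.

### 3.1 Differential privacy

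A database has $n\ge3$ records. Two databases are *neighbors* if they differ in one record.

**Definition 1.** A random function $F$ is $(\epsilon,\delta)$-differentially private if $P(F(D)\in S)\le e^\epsilon P(F(D')\in S)+\delta$ for all neighbors $D,D'$ and all sets $S$.

We take $0<\epsilon\le1$ and $0\le\delta\le1/e$. Privacy is *pure* if $\delta=0$ and *approximate* otherwise. We use two standard facts (McSherry and Talwar, 2007; Dwork and Roth, 2014).

First, suppose each of $N$ candidates has a score $u$ that changes by at most one between neighbors. Drawing a candidate with probability proportional to $e^{\epsilon_0u/2}$ is $(\epsilon_0,0)$-private. The chosen score falls $s$ or more below the maximum with probability at most $Ne^{-\epsilon_0s/2}$.

Second, $2k+1$ adaptively chosen draws of this kind are together $(\epsilon,\delta)$-private if

$$\epsilon_0=\frac{\epsilon}{2k+1}\quad(\delta=0),\qquad \epsilon_0=\frac{\epsilon}{\sqrt{8(2k+1)\ln(1/\delta)}}\quad(\delta>0).$$

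We fix this value of $\epsilon_0$.

### 3.2 Corrected test statistics

Record $i$ consists of a phenotype $y_i\in[-1,1]$, values $x_i\in[-1,1]^m$ at the $m$ tested SNPs, and a vector $g_i\in\mathbb R^p$ with $\|g_i\|\le1$ that is used for the correction. Typically a SNP is coded as its allele count minus one, and $g_i$ lists $p$ SNPs divided by $\sqrt p$. The two sets of SNPs may coincide. The whole record is private.

Let $x^j\in\mathbb R^n$ be the column of SNP $j$, and let $G$ have rows $g_i$. Put $J=I-\mathbf 1\mathbf 1^\top/n$. The kinship matrix is $K=JGG^\top J$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Define

$$A=J(I+\tau K)^{-1}J\quad\text{(mixed model)},\qquad A=J-UU^\top\quad\text{(principal components)}.$$

Here $\tau>0$ is a public ratio of genetic to residual variance, and $U$ holds the top $r$ eigenvectors of $K$, where $1\le r<\min(n,p)$. Write $Q(v)=v^\top Av$. The score of SNP $j$ is

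$$Z_j=\frac{\sqrt n\;(x^j)^\top Ay}{\sqrt{(Q(x^j)\vee\nu n)\,(Q(y)\vee\nu n)}}\in[-\sqrt n,\sqrt n].$$

The public constant $\nu\in(0,1]$ plays the role of an allele frequency filter. When the floors $\nu n$ are inactive, $Z_j^2$ is the usual mixed model score statistic or EIGENSTRAT statistic, up to a public degrees-of-freedom factor.

Let $\mathcal V$ consist of $y$, all $x^j$, and all $(x^j\pm y)/2$. For $v\in\mathcal V$, the entry $v_i$ lies in $[-1,1]$ and depends only on record $i$. The scores are functions of the numbers $Q(v)$, $v\in\mathcal V$, because

$$(x^j)^\top Ay=Q\big((x^j+y)/2\big)-Q\big((x^j-y)/2\big).$$

For the mixed model, $Q$ is the value of a ridge regression:

$$Q(v)=\min_{b,\beta}\ \sum_i(v_i-b-\langle g_i,\beta\rangle)^2+\|\beta\|^2/\tau.\tag{1}$$

At the minimum the residual vector is $Av$ and $\beta=\tau G^\top Av$. With $S=G^\top JG$, the normal equations give $\beta^\top S\beta+\|\beta\|^2/\tau=\langle JG\beta,v\rangle$. By Cauchy–Schwarz, for $v\in[-1,1]^n$,

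$$\beta^\top S\beta+\|\beta\|^2/\tau\le n.\tag{2}$$

We measure performance against the non-private analysis. Let $Z_*$ be the $k$th largest $|Z_j|$.

**Definition 2.** A set $B$ of $k$ SNPs with estimates $(\hat Z_j)_{j\in B}$ is *$\alpha$-accurate* if $|\hat Z_j-Z_j|\le\alpha$ and $|Z_j|\ge Z_*-\alpha$ for all $j\in B$, and $|Z_j|\le Z_*+\alpha$ for all $j\notin B$.

In particular, $B$ is exactly the top $k$ if the $k$th and $(k+1)$st largest $|Z_j|$ differ by more than $\alpha$.

### 3.3 Relaxed neighbor distance

Put $L=\ln(nmp)$ and $T=2\lceil28L/\epsilon_0\rceil$. For our algorithm we assume $T\le n/2$, a condition on public parameters only.

**Definition 3.** A *chain* is a sequence $f_0,\dots,f_T$ of real functions of the database such that $f_{t+1}(D')\le f_t(D)$ whenever $D$ and $D'$ are equal or neighbors. It is *strict* if these inequalities are strict. Its *relaxed neighbor distance* to a boundary $\omega$ is

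$$d_f(\omega)=\#\{t:f_t(D)>\omega\}.$$

An example is the smallest value of (1) attainable by deleting $t$ participants. That chain involves a combinatorial search, which we will relax.

**Lemma 1.** If $f$ is a chain, then $d_f(\omega)$ changes by at most one between neighbors, and $t\mapsto-f_{T-t}$ is a chain. A function of several chains that is nondecreasing in each argument is a chain.

*Proof.* If $f_{t+1}(D')>\omega$ then $f_t(D)>\omega$, which gives the first claim. The second follows by exchanging $D$ and $D'$ in the definition. The third is immediate. ∎

Call a chain *efficient* if its values are polynomially bounded and can be computed deterministically, to any inverse polynomial accuracy, in polynomial time. Suppose that each $v\in\mathcal V$ has an efficient chain $q^v$, and put

$$E(D)=\max_{v\in\mathcal V,\ 0\le t\le T}|q_t^v(D)-Q(v)|.$$

Let $\Omega$ be the set of multiples of $\eta=n^{-3}$ in $[-n,n]$.

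**Lemma 2.** For each $j$ one can compute in polynomial time a strict chain $z^j$ with values in $\Omega$ such that $|z^j_t-Z_j|\le 3E/(\nu\sqrt n)+3/n^2$ for all $t$.

*Proof.* Write $x=x^j$. By Lemma 1, the following are chains:

$$N_t=q_t^{(x+y)/2}-q_{T-t}^{(x-y)/2},\qquad W_t=\frac{\sqrt n}{\sqrt{(q^x_{T-t}\vee\nu n)(q^y_{T-t}\vee\nu n)}}.$$

Products of nonnegative chains are chains, so $(N_t\vee0)W_t$ and $(-N_{T-t}\vee0)W_t$ are chains. Reversing the second shows that

$$w_t=(N_t\vee0)W_t-(-N_t\vee0)W_{T-t}$$

is a chain.

Now suppose that $a,a',b,b'\ge\nu n$, that $|N|\le\sqrt{ab}$, that $|N-N'|\le2E$, and that $|a-a'|,|b-b'|\le E$. The ratios $a/a'$ and $b/b'$, and their inverses, are at most $1+E/(\nu n)$. Hence

$$\sqrt n\left|\frac{N'}{\sqrt{a'b'}}-\frac N{\sqrt{ab}}\right|\le\frac{2E}{\nu\sqrt n}+\sqrt n\left|\sqrt{\frac{ab}{a'b'}}-1\right|\le\frac{3E}{\nu\sqrt n}.\tag{3}$$

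This bounds $|w_t-Z_j|$. Clipping $w_t$ to $[-\sqrt n,\sqrt n]$ preserves both this bound and the chain property.

Compute $\tilde w_t$ within $\eta$ of the clipped $w_t$, and set $z_t^j=\eta(\lfloor\tilde w_t/\eta\rfloor-3t)$. Then

$$w_t-(3t+2)\eta<z_t^j\le w_t-(3t-1)\eta.$$

Thus $z^j$ is a strict chain, and the added error is at most $(3T+2)\eta\le3/n^2$. ∎

The last step also ensures that numerical error in the convex programs cannot affect privacy.

### 3.4 Relaxed neighbor method

For a strict chain $f$ with values in $\Omega$, let $\mathrm{Center}(f)$ draw $\omega\in\Omega$ with probability proportional to $\exp(-\epsilon_0|d_f(\omega)-T/2|/2)$.

**Algorithm 1.** The relaxed neighbor method

> **Require:** Database $D$, number of SNPs $k$, privacy parameters $\epsilon,\delta$, and efficient chains $q^v$.
>
> **Ensure:** A private list of $k$ SNPs and their scores.
>
> 1. Compute the chains $z^j$ of Lemma 2, and put $f^j_t=z_t^j\vee(-z^j_{T-t})$.
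> 2. Let $f_t^*$ be the $k$th largest of $f_t^1,\dots,f_t^m$. Draw $\omega=\mathrm{Center}(f^*)$.
> 3. Draw a set $B$ of $k$ SNPs, one at a time without replacement, with weights $\exp(\epsilon_0d_{f^j}(\omega)/2)$.
> 4. **Return** $B$ and $\hat Z_j=\mathrm{Center}(z^j)$ for $j\in B$.

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-differentially private and runs in polynomial time. On every database, with probability at least $1-1/n$, its output is $\alpha$-accurate for

$$\alpha=\frac{6E(D)}{\nu\sqrt n}+\frac6{n^2}.$$

*Proof.* The sequences $f^j$ and $f^*$ are strict chains with values in $\Omega$. They lie within $\alpha/2$ of $|Z_j|$ and $Z_*$ respectively. The algorithm makes $2k+1$ draws, so privacy follows from Lemma 1 and Section 3.1.

Each draw has at most $mn^5$ candidates. Except with probability $(2k+1)mn^5e^{-7L}\le1/n$, every draw therefore has a score less than $T/4$ below the best available score. Assume this event.

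For a strict chain, $d_f(f_{T/2})=T/2$. So $\mathrm{Center}(f)$ returns a point with $T/4<d_f<3T/4$, and such a point lies in $[f_T,f_0)$. This gives $|\hat Z_j-Z_j|\le\alpha/2$ and $|\omega-Z_*|\le\alpha/2$.

The $k$th largest of the numbers $d_{f^j}(\omega)$ is $d_{f^*}(\omega)$, which exceeds $T/4$. Every chosen SNP therefore has positive distance. Thus $f_0^j>\omega$, and $|Z_j|\ge Z_*-\alpha$.

If an omitted SNP had distance $T+1$, all $k$ chosen SNPs would have distance above $3T/4$. This contradicts $d_{f^*}(\omega)<3T/4$. Thus omitted SNPs have $f^j_T\le\omega$, and $|Z_j|\le Z_*+\alpha$. ∎

The algorithm does not need to know $E(D)$. It remains to construct chains for which $E(D)$ is small.

### 3.5 A chain for mixed models

Deleting $t$ participants from (1) is the same as subtracting from $v$ an optimally chosen vector $\gamma$ with at most $t$ nonzero entries. We relax this sparsity condition. Call a square-integrable random vector $\gamma$ *$t$-thin* if

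$$\mathbb E\langle a,\gamma\rangle^2\le t\sum_i a_i^2\,\mathbb E\gamma_i^2\qquad\text{for all }a\in\mathbb R^n.$$

With $\Gamma=\mathbb E\gamma\gamma^\top$, this says $\Gamma\preceq t\operatorname{Diag}\Gamma$. The same inequality is used as a test of multilevel quantum coherence (Ringbauer *et al.*, 2018).

Define $q_t^v$ as the infimum of $\mathbb E\,Q(v-\gamma)$ over $t$-thin $\gamma$. Every pair of moments with $\mu\mu^\top\preceq\Gamma$ is realized by a Gaussian vector, so this is a semidefinite program:

$$q_t^v=\inf\big\{Q(v)-2\langle Av,\mu\rangle+\langle A,\Gamma\rangle\ :\ \mu\mu^\top\preceq\Gamma\preceq t\operatorname{Diag}\Gamma\big\}.\tag{4}$$

**Theorem 2.** For the mixed model, $q^v$ is an efficient chain, and on every database

$$Q(v)-\Lambda t\|Av\|_\infty^2\le q_t^v\le Q(v).$$

Here one may take either of the following values:

(i) $\Lambda=4+16\tau T$;

(ii) $\Lambda=2+2\tau\|(I-P)G\|^2$, where $P$ is any orthogonal projector with $P\mathbf 1=\mathbf 1$ and $\max_iP_{ii}\le1/(2T)$.

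*Proof. Chain property.* Let $\gamma$ be $t$-thin, and let $\gamma'$ be obtained by replacing $\gamma_i$ with any square-integrable random variable. By the triangle inequality in $L^2$ and Cauchy–Schwarz,

$$\big(\mathbb E\langle a,\gamma'\rangle^2\big)^{1/2}\le\Big(t\sum_{l\ne i}a_l^2\,\mathbb E\gamma_l^2\Big)^{1/2}+\big(a_i^2\,\mathbb E\gamma_i'^2\big)^{1/2}\le\Big((t+1)\sum_l a_l^2\,\mathbb E\gamma_l'^2\Big)^{1/2}.$$

So $\gamma'$ is $(t+1)$-thin.

Suppose $D'$ agrees with $D$ outside record $i$. Let $(b,\beta)$ minimize (1) for $v-\gamma$ on $D$. These are affine functions of $\gamma$. Choose $\gamma_i'=v_i'-b-\langle g_i',\beta\rangle$. In (1) for $v'-\gamma'$ on $D'$, the same $(b,\beta)$ makes term $i$ vanish and leaves the other terms unchanged. Taking expectations gives $q^v_{t+1}(D')\le q^v_t(D)$.

*Accuracy.* Taking $\gamma=0$ gives the upper bound. Let $(\mu,\Gamma)$ be feasible and put $s=\operatorname{tr}\Gamma$. For every positive semidefinite $M$,

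$$\langle M,\Gamma\rangle\le t\langle M,\operatorname{Diag}\Gamma\rangle\le ts\max_iM_{ii}.\tag{5}$$

Taking $M=(Av)(Av)^\top$ gives $|\langle Av,\mu\rangle|\le\sqrt{ts}\,\|Av\|_\infty$. We show below that $\langle A,\Gamma\rangle\ge s/\Lambda$. The objective in (4) is then at least

$$Q(v)-2\sqrt{ts}\,\|Av\|_\infty+s/\Lambda\ \ge\ Q(v)-\Lambda t\|Av\|_\infty^2.\tag{6}$$

For (i), the scalar inequality $1/x\ge2c-c^2x$ gives $A\succeq2cJ-c^2(J+\tau K)$. By (5) and $T\le n/2$, we have $s/2\le\langle J,\Gamma\rangle\le s$. Since $K_{ii}\le4$, we also have $\langle K,\Gamma\rangle\le4Ts$. Hence $\langle A,\Gamma\rangle\ge(c-c^2(1+4\tau T))s$. Take $c=1/(2+8\tau T)$.

For (ii), apply $I-P$ to the residual vector in (1). For every $u$ this gives

$$Q(u)\ge\min_\beta\big\{\|(I-P)u-(I-P)G\beta\|^2+\|\beta\|^2/\tau\big\}\ge\frac{\|(I-P)u\|^2}{1+\tau\|(I-P)G\|^2}.$$

By (5), $\langle I-P,\Gamma\rangle\ge s/2$, and the claim follows.

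*Efficiency.* The values lie in $[0,n]$. By (6) and $\|Av\|_\infty^2\le n$, we may add the constraint $s\le4\Lambda^2nT$, with $\Lambda$ from (i), without changing the infimum. For $t\ge2$ the feasible set is then polynomially bounded and contains a ball of inverse polynomial radius around $(0,I)$. For $t=1$ the matrix $\Gamma$ must be diagonal, and the same holds within that subspace. The ellipsoid method applies (Grötschel *et al.*, 1988). Finally, $q_0^v=Q(v)$. ∎

In (ii), $P$ should be thought of as projecting onto the axes of ancestry. It appears only in the analysis.

### 3.6 A chain for principal components

With principal components, deleting a participant need not decrease $Q(v)$. We therefore work with a sum of eigenvalues, which has this property, and recover $Q(v)$ from its derivative.

Let $\Phi(M)$ be the sum of the top $r$ eigenvalues of $M$, and put $F(s)=\Phi(K+sJvv^\top J)$. If $\lambda_r>\lambda_{r+1}$, first-order perturbation theory gives $F'(0)=\|U^\top v\|^2$, so

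$$Q(v)=\|Jv\|^2-F'(0).$$

For $s\ge0$ put $h_i=(g_i,\sqrt s\,v_i)\in\mathbb R^{p+1}$, with mean $\bar h$. The matrix $K+sJvv^\top J$ has the same nonzero eigenvalues as

$$S(s)=\sum_i(h_i-\bar h)(h_i-\bar h)^\top=\frac1n\sum_{i<l}(h_i-h_l)(h_i-h_l)^\top.$$

Define

$$F_t(s)=\min_{u\in[0,1]^n,\ \sum_i u_i\le t}\Phi\Big(\frac1n\sum_{i<l}\big((1-u_i-u_l)\vee0\big)(h_i-h_l)(h_i-h_l)^\top\Big).$$

Fix a public number $\Delta\in[12,n]$, intended as a lower bound on the eigengap. Put $\sigma=\Delta/(8n)$ and $\ell=\lceil3\log_2n\rceil$, and take the nodes $s_a=\sigma(1-\cos(\pi a/\ell))/2$ for $a=0,\dots,\ell$. Let $c_a$ be the derivative at zero of the $a$th Lagrange polynomial for these nodes. Set

$$q_t^v=\|Jv\|^2-4t-\sum_{a:\,c_a<0}c_aF_t(s_a)-\sum_{a:\,c_a>0}c_aF_{T-t}(s_a).\tag{7}$$

Let $\Pi$ project onto the top $r$ eigenvectors of $S(s_a)$. Let $H$ be the maximum of $\|\Pi(h_i-\bar h)\|^2$ over all $i$, $a$ and $v\in\mathcal V$.

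**Theorem 3.** The sequence (7) is an efficient chain. On every database with $\lambda_r-\lambda_{r+1}\ge\Delta$,

$$E(D)\le84\,\ell^2\,T\,nH/\Delta.$$

*Proof. Chain property and efficiency.* We have $\Phi(M)=\max_P\langle P,M\rangle$ over orthogonal projectors of rank $r$. The objective defining $F_t(s)$ is therefore convex, Lipschitz and nonincreasing in $u$, and it can be minimized in polynomial time. Raising $u_i$ to one uses at most one unit of the budget and removes all dependence on record $i$. So $F_t(s)$ is a chain.

The quantity $\|Jv\|^2=\min_{|b|\le1}\sum_i(v_i-b)^2$ changes by at most 4 between neighbors, so $\|Jv\|^2-4t$ is a chain. Lemma 1 now applies to (7).

The $c_a$ alternate in sign, as do the values $\pm1$ of the rescaled Chebyshev polynomial of degree $\ell$ at the nodes. Differentiating that polynomial at zero gives $\sum_a|c_a|=2\ell^2/\sigma$. In particular (7) is polynomially bounded and efficient.

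*Accuracy.* Testing with $P=\Pi$ gives

$$0\le F(s_a)-F_t(s_a)\le t\max_{i,l}\|\Pi(h_i-h_l)\|^2\le4TH.$$

For complex $|s|\le2\sigma$, the perturbation $sJvv^\top J$ has norm at most $\Delta/4$. This is less than half the gap, so the top $r$ eigenvalues stay separated from the rest and their sum is analytic (Kato, 1976, Chapter II). Its modulus is at most $r(\|K\|+\Delta/4)\le2n^2$.

By Cauchy's estimates, the Taylor polynomial of $F$ of degree $\ell$ is within $2n^22^{-\ell}\le2/n$ of $F$ on $[0,\sigma]$. The weights $c_a$ differentiate this polynomial exactly. Hence

$$|q_t^v-Q(v)|\le4T+\frac{16n\ell^2}{\Delta}\Big(4TH+\frac2n\Big).$$

Finally $nH\ge F(0)\ge\Delta$, which gives the stated bound. ∎

A wrong choice of $\Delta$ does not affect privacy.

### 3.7 Cohort model

For the accuracy results, the records are independent and identically distributed. Put $\tilde g_i=g_i-\mathbb Eg_i$ and $\Sigma=\mathbb E\tilde g_i\tilde g_i^\top$. For a constant $\kappa\ge1$ and an integer $R\ge1$, consider two conditions.

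**(A1)** For all $\beta\in\mathbb R^p$, $\ \mathbb Ee^{\langle\tilde g_i,\beta\rangle}\le\exp\big(\tfrac{\kappa^2}2(\beta^\top\Sigma\beta+\|\beta\|^2/n)\big)$.

**(A2)** At most $R$ eigenvalues of $\Sigma$ exceed $\kappa^2/n$.

The phenotype and the tested SNPs may depend on each other, and on $g_i$, in any way.

For example, suppose there are $R$ subpopulations, each of frequency at least $\pi_0$. Within each, suppose the $p$ SNPs fall into independent blocks of size at most $b$, with arbitrary linkage disequilibrium inside a block. Hoeffding's lemma, applied to each block and to the subpopulation mean, gives both conditions with $\kappa^2=(1/\pi_0)\vee(nb/p)$.

## 4 Results

In this section $c$ and $C$ denote positive constants that depend only on $\kappa$, $\tau$ and $\nu$. They may change from line to line.

### 4.1 Accuracy on sampled cohorts

Recall that $1/\epsilon_0$ is of order $k/\epsilon$ under pure privacy, and of order $\sqrt{k\ln(1/\delta)}/\epsilon$ under approximate privacy.

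**Theorem 4.** Assume (A1) and $T\le n/2$. Run Algorithm 1 with the chains (4) or (7). With probability at least $1-2/n$ over the cohort and the algorithm, the output is $\alpha$-accurate as follows.

(a) For the mixed model, if (A2) holds and $n\ge CRLT$, then $\alpha=CL^4/(\epsilon_0\sqrt n)$.

(b) For the mixed model, with no condition on the spectrum of $\Sigma$, $\alpha=CL^4/(\epsilon_0^2\sqrt n)$.

(c) For principal components, $\alpha=Cr(\lambda_1/\Delta)L^5/(\epsilon_0\sqrt n)$, unless $\lambda_r-\lambda_{r+1}<\Delta$.

*Proof.* By Theorem 1 it suffices to bound $E(D)$. We use polynomially many events in $nmp$. By choosing the constants large enough, we make their total failure probability at most $1/n$.

*Step 1: covariance.* The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) implies the following. If independent positive semidefinite $p\times p$ matrices have norms at most $b$ and means summing to $I$, then their sum lies between $I/2$ and $2I$, except with probability $2pe^{-1/(8b)}$.

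Put $\hat S=\sum_i\tilde g_i\tilde g_i^\top$ and $W=n\Sigma+aI$, with $a=CL$. Apply the bound, with $b=4/a$, to the matrices $W^{-1/2}\tilde g_i\tilde g_i^\top W^{-1/2}$ together with $aW^{-1}$ split into small deterministic pieces. This gives

$$n\Sigma\preceq2\hat S+CL\,I,\qquad\hat S\preceq2n\Sigma+CL\,I.\tag{8}$$

The bounded differences inequality gives $\|\sum_i\tilde g_i\|\le C\sqrt{nL}$. Let a subscript $-i$ mean that record $i$ is omitted, so that $\bar g_{-i}$ and $S_{-i}$ are the mean and scatter matrix of the other $g_l$. Then $\|\bar g_{-i}-\mathbb Eg_i\|\le C\sqrt{L/n}$ and $\|\hat S-S_{-i}\|\le CL$. Hence

$$n\Sigma\preceq2S_{-i}+CL\,I,\qquad n\|\Sigma\|\le2\lambda_1+CL.\tag{9}$$

*Step 2: mixed model residuals.* Fix $v\in\mathcal V$ and $i$, and let $\beta$ be the minimizer in (1) with record $i$ omitted. Adding a term to a minimization problem cannot increase the value of that term at the minimizer. Therefore

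$$|(Av)_i|\le|v_i-\bar v_{-i}-\langle g_i-\bar g_{-i},\beta\rangle|\le2+|\langle\tilde g_i,\beta\rangle|+C\sqrt{L/n}\,\|\beta\|.$$

Since $\beta$ is independent of $g_i$, (A1) gives $\langle\tilde g_i,\beta\rangle^2\le CL(\beta^\top\Sigma\beta+\|\beta\|^2/n)$. By (2) and (9), $\|\beta\|^2\le\tau n$ and $\beta^\top\Sigma\beta\le CL$. Thus $\|Av\|_\infty\le CL$ for all $v\in\mathcal V$.

Theorem 2(i) now gives $E\le CT^2L^2$. Since $T\le CL/\epsilon_0$, this proves (b).

*Step 3: ancestry axes.* Let the columns of $V$ be the orthonormal eigenvectors of $\Sigma$ with eigenvalue above $\kappa^2/n$. Let $P$ project onto the span of $\mathbf 1$ and the columns of $GV$. If $\tilde G$ has rows $\tilde g_i$, then $(I-P)G=(I-P)\tilde G(I-VV^\top)$. So (8) gives $\|(I-P)G\|^2\le CL$.

The range of $P$ is the column space of the matrix with rows

$$\xi_i=\big(1,\ (V^\top\Sigma V)^{-1/2}V^\top\tilde g_i\big).$$

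These rows are independent and isotropic, have dimension at most $R+1$, and have sub-Gaussian norm at most $C$ by (A1). The least singular value of such a matrix is at least $\sqrt n-C\sqrt R-u$, except with probability $2e^{-cu^2}$ (Vershynin, 2012, Theorem 5.39). Thus $\sum_i\xi_i\xi_i^\top\succeq nI/2$.

Also $\|\xi_i\|^2\le CRL$ for all $i$, so $P_{ii}\le CRL/n\le1/(2T)$. Theorem 2(ii) gives $E\le CTL^3$, which proves (a).

*Step 4: principal components.* Fix $v$, a node $s=s_a\le1/8$, and $i$. Write $S(s)=S'+ww^\top$, where $S'$ is the scatter matrix of the other $h_l$ and $w=\sqrt{1-1/n}\,(h_i-\bar h_{-i})$. Then $\|w\|^2\le5$ and $\|\Pi(h_i-\bar h)\|\le\|\Pi w\|$.

Let $\Pi'$ project onto the top $r$ eigenvectors of $S'$. It is independent of record $i$. Applying (A1) to each of these eigenvectors, and then using Step 1, gives

$$\|\Pi'w\|^2\le CrL(\|\Sigma\|+1/n)+CL/n+Cs.\tag{10}$$

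Suppose $\lambda_r-\lambda_{r+1}\ge\Delta$. By Weyl's inequalities, the $r$th eigenvalue of $S(s)$ exceeds the $(r+1)$st eigenvalue of $S'$ by at least $7\Delta/8$. The sine theorem of Davis and Kahan (1970) gives

$$\|(I-\Pi')\Pi\|\le\frac{\|(S(s)-S')\Pi\|}{7\Delta/8}=\frac{8\|w\|\,\|\Pi w\|}{7\Delta}.$$

Consequently $\|\Pi w\|\le\|\Pi'w\|+\frac{40}{7\Delta}\|\Pi w\|$. As $\Delta\ge12$, we obtain $\|\Pi w\|\le2\|\Pi'w\|$.

By (9), (10) and $ns\le\Delta\le\lambda_1$, it follows that $nH\le CrL^2\lambda_1$. Theorem 3 gives $E\le CrTL^4\lambda_1/\Delta$, which proves (c). ∎

### 4.2 Comparison to the exact neighbor distance

The exact distance allows a participant to be replaced by an arbitrary genome. A genome aligned with the fitted coefficients has residuals of order $\sqrt n$, and this is enough to control the score.

**Theorem 5.** Consider the mixed model with $p=m\ge Cn$, $n\ge C$ and $g_i=x_i/\sqrt m$. Let the allele counts $x_{ij}+1$ be independent $\mathrm{Binomial}(2,\pi_j)$ variables with $\pi_j\in[0.05,0.95]$. With probability at least $1-e^{-n}$, the following holds for every phenotype $y$, every boundary $\omega\in[C,c\sqrt n]$, and every SNP $j$ with

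$$Q(x^j)\ge\nu n,\qquad Q(y)\ge\nu n,\qquad|Z_j|\le c\sqrt n.$$

Changing the genotypes of one participant can make $|Z_j|>\omega$, and it can also make $|Z_j|<\omega$.

*Proof.* Let $\mu=\mathbb Ex_i\in[-0.9,0.9]^m$, and let $\tilde X$ have rows $x_i-\mu$. With the stated probability,

$$\|\tilde X\|\le C\sqrt m,\qquad\|\tilde X^\top a\|_1\ge cm\|a\|\quad\text{for all }a\in\mathbb R^n.\tag{11}$$

The first bound is the standard one for independent bounded centered entries (Vershynin, 2018, Theorem 4.4.5). For the second, fix a unit vector $a$. The coordinates of $\tilde X^\top a$ are independent and sub-Gaussian with variance at least $0.095$, so their absolute values have mean at least $c$. Hoeffding's inequality gives the bound for this $a$, except with probability $2e^{-cm}$. The map $a\mapsto\|\tilde X^\top a\|_1$ is $Cm$-Lipschitz, so a union bound over a net of $e^{O(n)}$ points proves (11).

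Write $x=x^j$. Since $\|A\|\le1$, some $i$ has $(Ax)_i^2+(Ay)_i^2\le2$. Let a subscript 0 mean that this record is omitted, and let $\beta_v$ be the ridge coefficients of $v_0$. Whatever record is placed in position $i$, put

$$e_v=v_i-\bar v_0-\langle g_i-\bar g_0,\beta_v\rangle,\qquad M=1+\frac1{n-1}+(g_i-\bar g_0)^\top(S_0+I/\tau)^{-1}(g_i-\bar g_0).$$

Then $1\le M\le2+4\tau$. Completing the square in (1) gives

$$(Av)_i=e_v/M,\qquad v^\top Av'=v_0^\top A_0v_0'+e_ve_{v'}/M.\tag{12}$$

For the original record, $e_x$ and $e_y$ are therefore $O(1)$.

Let $v=sx+s'y$ with $s^2+s'^2=1$. We may assume $|Z_j|\le\sqrt n/2$, so $Q(v)\ge\nu n/2$. By (12), $v_0^\top A_0v_0\ge\nu n/4$, and hence $\|A_0v_0\|\ge c\sqrt n$. Since $A_0v_0$ is orthogonal to $\mathbf 1$, we have $\beta_v=\tau\tilde X_0^\top A_0v_0/\sqrt m$. By (11), $\|\beta_v\|_1\ge c\sqrt{mn}$.

Consider the image of the cube $[-1,1]^m$ under

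$$u\mapsto m^{-1/2}\big(\langle u-\mu,\beta_x\rangle,\ \langle u-\mu,\beta_y\rangle\big).$$

It is convex, and its support function in direction $(s,s')$ is at least $0.1\|\beta_v\|_1/\sqrt m\ge c\sqrt n$. It therefore contains both points $c_1\sqrt n\,(1,\pm1)$, for a constant $c_1>0$.

An extreme point of the preimage of either point has at most two coordinates other than $\pm1$. By (2), rounding these moves the image by $O(1)$. We obtain two valid genotypes $u^+$ and $u^-$.

By (11), $\|\bar g_0-\mu/\sqrt m\|\le C/\sqrt n$. Giving participant $i$ the genotype $u^\pm$ therefore makes $e_xe_y=\pm c_1^2n+O(\sqrt n)$. The denominator of a score is at most $n$, and $|x_0^\top A_0y_0|\le\sqrt n\,|Z_j|+O(1)$. If the constant $c$ in the statement is small enough, (12) shows that the two new scores lie above $\omega$ and below $-\omega$ respectively.

Now pass from $u^+$ to $u^-$ one SNP at a time. Each step changes $e_x$ and $e_y$ by $O(1)$ and changes $M$ by $O(m^{-1/2})$. Throughout, $e_x,e_y=O(\sqrt n)$. By (12), each step changes $x^\top Ay$, $Q(x)$ and $Q(y)$ by $O(\sqrt n)$. By (3), it changes the score by $O(1)$. The score changes sign along the path, so at some step its absolute value is below $\omega$. ∎

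If all SNPs meet these hypotheses, all exact neighbor distances equal one. The weights in the neighbor method of Simmons and Berger (2016) then differ by a factor of at most $e^{\epsilon/(2k)}$. Any given SNP is returned with probability at most $e^{\epsilon/2}k/(m-k+1)$, which is little better than guessing. Yet these genotypes satisfy (A1) and (A2) with $\kappa=R=1$, so Theorem 4(a) applies whenever the records are independent and identically distributed.

### 4.3 Comparison to arbitrary mechanisms

We finally show that no mechanism substantially improves on Theorem 4(a), even when there is nothing to correct for. The proofs adapt the tracing method (Dwork *et al.*, 2015) and the packing method (Hardt and Talwar, 2010). Steinke and Ullman (2017) prove related bounds for selection.

**Theorem 6.** Consider the mixed model with $g_i=0$, $m=k$ and $k,n\ge C$. Suppose an $(\epsilon,\delta)$-private mechanism is $\alpha$-accurate with probability at least $0.9$ for every distribution of the records.

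(a) If $\delta\le n^{-1/2}$, then $\alpha\ge c\min\{1,\sqrt k/(\epsilon\sqrt n)\}$.

(b) If $\delta=0$, then $\alpha\ge c\min\{1,k/(\epsilon\sqrt n)\}$.

*Proof.* Here $A=J$. Put $S_j=\langle x^j,y\rangle/\sqrt n$. In both constructions below, $y$ and each $x^j$ are uniform sign vectors, and $\mathbb ES_j^2\le2$. By Chebyshev's inequality, with probability $0.99$ the two sample means are $O(n^{-1/2})$ and $S_j=O(1)$. In that case

$$|Z_j-S_j|\le C_1/\sqrt n\tag{13}$$

for a constant $C_1\ge1$.

(a) Let all $x_{ij}$ and $y_i$ be independent signs. Put $\xi_{ij}=x_{ij}y_i$, $a=\alpha+C_1/\sqrt n$, $\theta=1/(a\sqrt n)\le1$ and $\phi_j=(\hat Z_j-S_j)/a$. Define

$$Y_i=\sum_j\xi_{ij}\sin(\phi_j+\theta\xi_{ij}).$$

The argument of the sine depends on record $i$ only through the output. If the mechanism is instead run with record $i$ resampled, the corresponding variable has mean zero and second moment at most $k$. Apply Definition 1 to the positive and negative parts of $Y_i$, using $|Y_i|\le k$. This gives $\mathbb EY_i\le2\epsilon\sqrt k+2\delta k$.

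On the other hand,

$$\sum_iY_i=\sum_j\big(\sqrt n\,S_j\cos\theta\sin\phi_j+n\sin\theta\cos\phi_j\big).$$

We have $|\phi_j|\le1$ with probability at least $0.89$, so $\mathbb E\cos\phi_j\ge1/3$. Also $\sin\theta\ge3\theta/4$ and $\mathbb E|S_j|\le1$. The sum therefore has mean at least $k\sqrt n\,(1/(4a)-1)$. Comparing the two bounds gives $1/(4a)\le3+2\epsilon\sqrt{n/k}$. This proves (a) for large $k$ and $n$.

(b) Put $\rho=\min\{n^{-1/2},k/(8\epsilon n)\}$. Let the $y_i$ be independent signs, and mark each record independently with probability $\rho$. For $s\in\{\pm1\}^k$, form $D_s$ by setting $x_i=y_is$ in the marked records. In each unmarked record, set all coordinates of $x_i$ equal to one independent sign. Use the same randomness for every $s$.

Only two distinct columns can occur. With probability at least $0.95$, both satisfy (13) and the number $b$ of marked records lies in $[n\rho/2,2n\rho]$. Moreover $S_j=S_0+s_jb/\sqrt n$, where $S_0$ does not depend on $j$.

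Suppose $\alpha\le\rho\sqrt n/8$. Since $n\rho$ is large, an accurate output then estimates each $S_j$ with error less than $b/(2\sqrt n)$. For nonconstant $s$, comparing each estimate with the midpoint of the largest and smallest estimates recovers $s$.

So, with probability at least $0.85$, this rule recovers $s$ from $D_s$ and $b\le2n\rho$. The databases $D_s$ and $D_{\mathbf 1}$ differ in at most $b$ records. By privacy, the rule returns $s$ on $D_{\mathbf 1}$ with probability at least $0.85e^{-k/4}$. Summing over the $2^k-2$ nonconstant vectors gives more than one, a contradiction. ∎

## 5 Conclusion

Correcting for population structure does not require giving up the privacy of genotypes. Under (A1) and (A2), the top mixed model associations can be released in polynomial time with nearly the best error possible for an uncorrected test. The reason is that a corrected score can be extremely sensitive to the insertion of one genome while remaining stable under the deletion of many. The relaxed neighbor distance relies only on the second property.

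These results are theoretical. Our constants and logarithmic factors are not optimized, and solving semidefinite programs for every SNP is not yet feasible at biobank scale. The variance ratio, the eigengap bound and any per-SNP weights are treated as public. The principal component bound weakens when $\lambda_1/\Delta$ is large, and logistic mixed models are not covered. A fast solver for (4) would be the natural next step toward practical use.
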